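# The worst-case number of linear solves for energy minimization with a kink nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many linear elliptic problems must be solved to minimize a discrete energy $\int_\Omega\phi(|\nabla v|)-fv$ when the slope of $\phi'$ passes from $\alpha$ to $L$, as it does for a kink nonlinearity. The coefficients of the linear problems may be chosen adaptively, so that regularized, damped, and accelerated Newton methods are included. We show that the best worst-case reduction of a primal-dual error after $T$ solves is exactly $\big((\sqrt L-\sqrt\alpha)/(\sqrt L+\sqrt\alpha)\big)^T$. This value is already attained with a constant coefficient. The lower bound is proved in two settings. The first consists of local linearizations started from zero, with standard piecewise affine elements on an explicit anisotropic triangulation. The second consists of all deterministic schemes that access the Galerkin subspace and the load only through linear solves. In the second setting, for the kink on uniform meshes with $N$ elements, obtaining a small fixed fraction of the optimal energy decrease takes $\min\{\sqrt{L/\alpha},N^{1/3}\}$ solves in the worst case, up to logarithmic factors. For the $p$-Laplacian with $p>2$, the same construction gives a lower bound of order $N^{(p-2)/(3p-2)}$, which matches the exponent known for $\ell^p$ regression.

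**Key words:** nonsmooth nonlinearity, regularization, Newton method, finite elements, lower complexity bound, Peaceman–Rachford splitting, reweighted least squares

## 1 Introduction

For a finite-dimensional space $V\subset H_0^1(\Omega)$, we study the problem

$$u:=\operatorname*{arg\,min}_{v\in V}\mathcal J(v),\qquad \mathcal J(v):=\int_\Omega\phi(|\nabla v|)\,\mathrm d\boldsymbol x-\int_\Omega fv\,\mathrm d\boldsymbol x. \tag{1.1}$$

Our guiding example is the kink function

$$\phi(s):=\tfrac12s^2+\tfrac{m-1}{2}(s-s_0)_+^2,\qquad m>1,\ s_0>0, \tag{1.2}$$

of Févotte, Rappaport, and Vohralík [9]. Its derivative has monotonicity constant $\alpha=1$ and Lipschitz constant $L=m$. For $m=10^4$, these authors observe that Newton's method fails, and that convergence is restored when the kink is smoothed and the smoothing parameter is lowered adaptively. They also examine whether their error estimators are robust with respect to $m$. We ask the corresponding question about the solver. *Can regularization, or any other way of choosing the linear problems, make the number of linear solves robust with respect to $m$? If not, what is the best possible dependence?*

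Many upper bounds are available. The Zarantonello, Kačanov, and damped Newton iterations converge independently of the mesh under suitable assumptions, with bounds that deteriorate as $L/\alpha$ grows [11]. The Peaceman–Rachford splitting [12], known in homogenization as the Eyre–Milton scheme [8], contracts with the factor

$$\rho:=\frac{\sqrt L-\sqrt\alpha}{\sqrt L+\sqrt\alpha}, \tag{1.3}$$

and this factor is sharp for that method [10]. The splitting only inverts the Laplacian. Newton-type methods, including the recent variants [3, 6], accept the cost of variable coefficients in order to take fewer steps.

Existing lower bounds do not say whether such a gain can be guaranteed. They concern methods that explore an unknown objective through gradients [14, 15], Hessians [2], minimization over balls [4], or one fixed contraction [17]. The classical hard instance is a quadratic, which a single linear solve would minimize. In (1.1), the nonlinearity is explicit, and a method may solve exactly a linear problem with coefficients of its own choice. Growth of iteration counts has also been studied for individual methods, for instance for active set strategies in [16].

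The same measure of cost is used in the analysis of regression algorithms. With $N$ terms in the objective, about $N^{1/3}$ weighted least-squares solves give approximate maximum flows and $\ell^\infty$ regressions [5, 7]. About $N^{(p-2)/(3p-2)}$ solves suffice for $\ell^p$ regression with $p>2$ [1]. Barrier methods need about $N^{1/2}$ solves for the discrete $p$-Laplacian [13]. We are not aware of earlier lower bounds that allow arbitrary weights.

Our main result is that, in the worst case over the discretization, variable coefficients bring no gain at all.

- For local linearizations started from zero, the optimal error reduction after $T$ solves is exactly $\rho^T$ (Theorem 5.2). This class contains the regularization and linearization loops of [9, Algorithm 1] on a fixed mesh, with any choice of parameters. The hard problem uses the full piecewise affine space on an anisotropic triangulation.
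- The same value is optimal for deterministic schemes with unrestricted coefficients, if $V$ may be any subspace of a finite element space and $V$ and $f$ are accessible only through linear solves (Theorem 6.3).
- In the latter setting, the threshold for a fixed fraction of the energy decrease on $N$ equal elements is $\min\{\sqrt m,N^{1/3}\}$, up to logarithms (Theorems 7.1 and 7.2). The exponent of [1] cannot be lowered there either (Theorem 7.3).

The tridiagonal chain and the adversary who reveals one link at a time are taken from [14, 15]. The contrast between concentrated and spread-out vectors is familiar from [5]. The new ingredient is a link that acts as a Wheatstone bridge. Until an iterate reaches it, both arms receive the same coefficient, so that even an exact global solve transmits nothing across it. In the nonlinear problem, one arm carries a large gradient and the other a small one. Their stiffnesses are then $L$ and $\alpha$, and the link transmits the fraction $\rho$.

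We fix the setting in §2, and define the errors and recall the upper bound in §3. The chain is analyzed in §4. The two main lower bounds are proved in §5 and §6. We study the dependence on the number of elements in §7 and conclude in §8.

## 2 Discrete problem and linearization

### 2.1 Notation and assumptions

Let $\Omega\subset\mathbb R^2$ be a Lipschitz polygon. We write $(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$ for the scalar product and norm of $L^2(\omega)$, omitting $\omega=\Omega$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For a conforming triangulation $\mathcal T$, let $V(\mathcal T)$ be the space of continuous piecewise affine functions that vanish on $\partial\Omega$. A *problem* on $\mathcal T$ consists of a subspace $V\subseteq V(\mathcal T)$ and a load $f\in L^2(\Omega)$ for which the solution $u$ of (1.1) is nonzero.

**Assumption 2.1** (Energy function)**.** *The function $\phi\in C^1([0,\infty))$ satisfies $\phi(0)=\phi'(0)=0$. Its derivative is Lipschitz continuous, with $\alpha\le\phi''\le L$ almost everywhere, where $0<\alpha<L$. The limits*

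$$\beta_0:=\lim_{s\to0}\frac{\phi'(s)}s,\qquad \beta_\infty:=\lim_{s\to\infty}\frac{\phi'(s)}s$$

*exist, and $\{\beta_0,\beta_\infty\}=\{\alpha,L\}$.*

This assumption is in force everywhere except in §7.3. It holds for the kink (1.2). It also holds for each regularization $\phi_\epsilon$ of [9, §2.4], with $\alpha=\phi_\epsilon''(0)$ and $L=m$. We set

$$m:=L/\alpha,\qquad\lambda:=\sqrt{\alpha L},\qquad \boldsymbol A(\boldsymbol q):=\phi'(|\boldsymbol q|)\frac{\boldsymbol q}{|\boldsymbol q|},\qquad\boldsymbol A(\boldsymbol 0):=\boldsymbol 0.$$

Almost everywhere, the Jacobian of $\boldsymbol A$ is symmetric with eigenvalues $\phi''(|\boldsymbol q|)$ and $\phi'(|\boldsymbol q|)/|\boldsymbol q|$. By mollification and integration along a segment, for all $\boldsymbol p,\boldsymbol q$ there is a symmetric matrix $\mathbb S$ with

$$\boldsymbol A(\boldsymbol p)-\boldsymbol A(\boldsymbol q)=\mathbb S(\boldsymbol p-\boldsymbol q),\qquad\alpha\mathbb I\le\mathbb S\le L\mathbb I. \tag{2.1}$$

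The flux $\boldsymbol\sigma:=\boldsymbol A(\nabla u)$ satisfies $(\boldsymbol\sigma,\nabla v)=(f,v)$ for all $v\in V$.

When we specialize to the kink, we rescale $u$ and $f$ so that $s_0=1$. Since $\phi(s)\ge\frac m2(s-1)_+^2$, its Fenchel conjugate then satisfies

$$\phi^*(y):=\sup_{s\ge0}\{ys-\phi(s)\}\le y+\frac{y^2}{2m},\qquad y\ge0. \tag{2.2}$$

### 2.2 Linear solves

We use the general linearization step of [9, §3.2]. Given a bounded, symmetric, uniformly positive definite matrix field $\mathbb A^k$ and a field $\boldsymbol b^k\in[L^2(\Omega)]^2$, the $k$-th *linear solve* returns $u^k\in V$ such that

$$(\boldsymbol\sigma^k,\nabla v)=(f,v)\quad\forall v\in V,\qquad\boldsymbol\sigma^k:=\mathbb A^k\nabla u^k-\boldsymbol b^k. \tag{2.3}$$

Only these solves are counted. We write $\mathcal U^k:=\operatorname{span}\{u^1,\dots,u^k\}$ and $\mathcal U^0:=\{0\}$.

Some restriction is necessary, since the choice $\mathbb A^1=\mathbb I$, $\boldsymbol b^1=\nabla u-\boldsymbol\sigma$ returns $u$ at once. We restrict either the coefficients or the available information.

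**Definition 2.2** (Local linearization)**.** *A sequence of linear solves is local if, for every $k\ge1$, there is a number $c_k>0$ such that*

$$\mathbb A^k=c_k\mathbb I\quad\text{and}\quad\boldsymbol b^k=\boldsymbol 0\qquad\text{a.e. on }\{\nabla u^1=\dots=\nabla u^{k-1}=\boldsymbol 0\}.$$

*For $k=1$, this set is $\Omega$. Outside this set, the coefficients are arbitrary.*

For example, let $w\in\mathcal U^{k-1}$, and let $\boldsymbol A_\epsilon$ be the flux function of $\phi_\epsilon$, with $\epsilon=\epsilon_k\ge0$. The regularized Newton step at $w$ has

$$\mathbb A^k=D\boldsymbol A_\epsilon(\nabla w),\qquad\boldsymbol b^k=\mathbb A^k\nabla w-\boldsymbol A_\epsilon(\nabla w).$$

It is local with $c_k=\phi_\epsilon''(0)$. Picard and Zarantonello steps at $w$ are local as well. The freedom in $w$ covers damping, line searches, momentum, and Anderson acceleration, starting from the zero function. Both $w$ and $\epsilon_k$ may be selected with full knowledge of the problem, in particular by any a posteriori estimator.

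**Definition 2.3** (Black-box scheme)**.** *A black-box scheme is a deterministic rule that assigns $(\mathbb A^k,\boldsymbol b^k)$ to $\mathcal T$, $\phi$, and $u^1,\dots,u^{k-1}$. It has no other access to $V$ and $f$.*

Such a rule may be nonlocal, discontinuous, and arbitrarily expensive. It may, for instance, use a different regularization parameter on every element. It can evaluate $\mathcal J$ on $\mathcal U^k$, because $(f,v)=(\boldsymbol\sigma^1,\nabla v)$ for $v\in V$.

## 3 Two error measures and an upper bound

### 3.1 Energy difference

All errors are taken with respect to the discrete solution $u$. The best relative energy difference available after $T$ solves is

$$\delta_T:=\min_{v\in\mathcal U^T}\frac{\mathcal J(v)-\mathcal J(u)}{\mathcal J(0)-\mathcal J(u)}=1-\frac{\min_{v\in\mathcal U^T}\mathcal J(v)}{\mathcal J(u)}.$$

For $v\in V$, we have

$$\mathcal J(v)-\mathcal J(u)=\int_\Omega\phi(|\nabla v|)-\phi(|\nabla u|)-\boldsymbol\sigma\cdot\nabla(v-u)\,\mathrm d\boldsymbol x. \tag{3.1}$$

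The integrand lies between $0$ and $\frac L2|\nabla(v-u)|^2$. Where $\nabla v=\boldsymbol 0$, it equals $\mathcal D(\nabla u)$, with

$$\mathcal D(\boldsymbol q):=\boldsymbol A(\boldsymbol q)\cdot\boldsymbol q-\phi(|\boldsymbol q|)=\int_0^{|\boldsymbol q|}s\phi''(s)\,\mathrm ds\ge\max\Big\{\frac\alpha2|\boldsymbol q|^2,\frac1{2L}|\boldsymbol A(\boldsymbol q)|^2\Big\}. \tag{3.2}$$

### 3.2 Primal-dual error

Set $\boldsymbol z:=\lambda\nabla u+\boldsymbol\sigma$, $\boldsymbol z^0:=\boldsymbol 0$, and $\boldsymbol z^k:=\lambda\nabla u^k+\boldsymbol\sigma^k$. We define $E_k:=\|\boldsymbol z^k-\boldsymbol z\|$. For $k\ge1$, the fields $\nabla(u^k-u)$ and $\boldsymbol\sigma^k-\boldsymbol\sigma$ are orthogonal by (2.3), so that

$$E_k^2=\lambda^2\|\nabla(u^k-u)\|^2+\|\boldsymbol\sigma^k-\boldsymbol\sigma\|^2. \tag{3.3}$$

### 3.3 Linearization with a constant coefficient

The following result is known [12, 10]. We include the proof because we need it in these error measures. The map $\lambda\,\mathrm{id}+\boldsymbol A$ is a bijection of $\mathbb R^2$, so we may define $\boldsymbol C:=(\lambda\,\mathrm{id}-\boldsymbol A)\circ(\lambda\,\mathrm{id}+\boldsymbol A)^{-1}$.

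**Proposition 3.1** (Peaceman–Rachford splitting)**.** *The choice $\mathbb A^k:=\lambda\mathbb I$, $\boldsymbol b^k:=\boldsymbol C(\boldsymbol z^{k-1})$ is both local and a black-box scheme. For every problem and every $T\ge1$, it gives*

$$E_T\le\rho^TE_0,\qquad\delta_T\le4m\rho^{2T}.$$

*Proof.* The rule uses only earlier iterates. It is local by induction, since $\boldsymbol C(\boldsymbol 0)=\boldsymbol 0$ and $\boldsymbol z^k=2\lambda\nabla u^k-\boldsymbol b^k$.

We have $|\lambda-s|\le\rho(\lambda+s)$ for $s\in[\alpha,L]$. By (2.1), $\boldsymbol C$ is therefore $\rho$-Lipschitz. Moreover,

$$\boldsymbol C(\boldsymbol z^{k-1})-\boldsymbol C(\boldsymbol z)=\lambda\nabla(u^k-u)-(\boldsymbol\sigma^k-\boldsymbol\sigma).$$

The right-hand side has norm $E_k$ by orthogonality, whence $E_k\le\rho E_{k-1}$. Finally, (3.1) and (3.3) give $\mathcal J(u^T)-\mathcal J(u)\le E_T^2/(2\alpha)$, and (3.2) gives $E_0^2\le8L\int_\Omega\mathcal D(\nabla u)=8L(\mathcal J(0)-\mathcal J(u))$. □

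## 4 A chain with two phases

Both lower bounds reduce to the same linear problem. For $n\ge1$, let $\mathbb T_n$ be the space of real vectors $t=(t_0,\dots,t_n)$ with $t_n=0$. Given $\{\beta_+,\beta_-\}=\{\alpha,L\}$, define

$$B_j(t,s):=\beta_+(t_{j-1}+t_j)(s_{j-1}+s_j)+\beta_-(t_{j-1}-t_j)(s_{j-1}-s_j),\qquad B:=\sum_{j=1}^nB_j.$$

**Lemma 4.1** (Decay along the chain)**.** *There are $t^*\in\mathbb T_n$ and $\gamma^*\in\mathbb R$ such that $B(t^*,s)=\gamma^*s_0$ for all $s\in\mathbb T_n$. All the numbers $t^*_{j-1}\pm t_j^*$ are nonzero, and for $0\le T\le n$,*

$$\frac{\sum_{j>T}B_j(t^*,t^*)}{B(t^*,t^*)}=\vartheta_{T,n}:=\frac{\rho^{2T}-\rho^{4n-2T}}{1-\rho^{4n}}. \tag{4.1}$$

*In particular, $\vartheta_{T,n}\to\rho^{2T}$ as $n\to\infty$.*

*Proof.* The substitution $t_j\mapsto(-1)^jt_j$ exchanges $\beta_+$ and $\beta_-$, so we may assume $\beta_+=\alpha$. Take $t_j^*:=\rho^j-\rho^{2n-j}$. For $0<j<n$, the coefficient of $s_j$ in $B(t^*,s)$ is

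$$2(L+\alpha)t_j^*-(L-\alpha)(t^*_{j-1}+t^*_{j+1}).$$

It vanishes because $\rho+\rho^{-1}=2(L+\alpha)/(L-\alpha)$. Next,

$$t^*_{j-1}\pm t^*_j=(1\pm\rho)(\rho^{j-1}\mp\rho^{2n-j})\ne0,\qquad\sqrt\alpha\,(1+\rho)=\sqrt L\,(1-\rho).$$

Thus $B_j(t^*,t^*)=2\alpha(1+\rho)^2(\rho^{2j-2}+\rho^{4n-2j})$, and summation gives (4.1). □

The next lemma transfers information from a linear problem with two phases to the nonlinear problem.

**Lemma 4.2** (Two-phase limit)**.** *Consider a sequence of problems, possibly on different domains. Suppose that each comes with a function $\tilde u\in V\setminus\{0\}$, a measurable coefficient $\beta:\Omega\to\{\beta_0,\beta_\infty\}$, and a measurable set $\omega\subset\Omega$. With $\mu:=\|\nabla\tilde u\|$, assume that along the sequence:*

1. *$|(f,v)-(\beta\nabla\tilde u,\nabla v)|\le o(\mu)\|\nabla v\|$, uniformly in $v\in V$;*
2. *for each fixed $R>1$, we have $\|\nabla\tilde u\|_{G_R}=o(\mu)$, where $G_R:=\{\beta=\beta_0,\ |\nabla\tilde u|>1/R\}\cup\{\beta=\beta_\infty,\ |\nabla\tilde u|<R\}$;*
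3. *$\|\beta^{1/2}\nabla\tilde u\|_\omega^2/\|\beta^{1/2}\nabla\tilde u\|^2\to\vartheta$.*

*Set $\tilde{\boldsymbol z}:=(\lambda+\beta)\nabla\tilde u$. Then any linear solves with*

$$\nabla u^1=\dots=\nabla u^T=\boldsymbol 0\ \text{ on }\omega,\qquad(\boldsymbol b^T,\tilde{\boldsymbol z})_\omega=0 \tag{4.2}$$

*satisfy $E_T^2/E_0^2\ge\vartheta-o(1)$ and $\delta_T\ge\vartheta-o(1)$. The $o(1)$ terms do not depend on the solves.*

*Proof.* The quotients $\phi'(s)/s$ and $2\phi(s)/s^2$ have the same limits at $0$ and at $\infty$. Outside $G_R$, we therefore have

$$|\boldsymbol A(\nabla\tilde u)-\beta\nabla\tilde u|\le\eta_R|\nabla\tilde u|,\qquad\big|\mathcal D(\nabla\tilde u)-\tfrac\beta2|\nabla\tilde u|^2\big|\le\eta_R|\nabla\tilde u|^2,$$

where $\eta_R\to0$ as $R\to\infty$. On $G_R$, the same bounds hold with $L$ in place of $\eta_R$. By assumption 2, the first difference is $o(\mu)$ in $L^2$ and the second is $o(\mu^2)$ in $L^1$. Assumption 1 and (2.1) then give

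$$\alpha\|\nabla(u-\tilde u)\|^2\le(f,u-\tilde u)-(\boldsymbol A(\nabla\tilde u),\nabla(u-\tilde u))\le o(\mu)\|\nabla(u-\tilde u)\|.$$

The map $\boldsymbol A$ is Lipschitz, and $|\mathcal D(\boldsymbol p)-\mathcal D(\boldsymbol q)|\le L(|\boldsymbol p|+|\boldsymbol q|)|\boldsymbol p-\boldsymbol q|$. It follows that

$$\|\boldsymbol z-\tilde{\boldsymbol z}\|=o(\mu),\qquad\int_\Omega\big|\mathcal D(\nabla u)-\tfrac\beta2|\nabla\tilde u|^2\big|\,\mathrm d\boldsymbol x=o(\mu^2). \tag{4.3}$$

By (3.1) and (4.2), $\delta_T\ge\int_\omega\mathcal D(\nabla u)/\int_\Omega\mathcal D(\nabla u)$. This quotient tends to $\vartheta$ by (4.3).

On $\omega$, we have $\boldsymbol z^T=-\boldsymbol b^T$, which is orthogonal to $\tilde{\boldsymbol z}$ in $L^2(\omega)$. Hence

$$E_T\ge\|\boldsymbol z^T-\tilde{\boldsymbol z}\|_\omega-o(\mu)\ge\|\tilde{\boldsymbol z}\|_\omega-o(\mu),\qquad E_0=\|\tilde{\boldsymbol z}\|+o(\mu).$$

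For both values of $\beta$, we have $(\lambda+\beta)^2=(\sqrt L+\sqrt\alpha)^2\beta$. Thus $\|\tilde{\boldsymbol z}\|_\omega^2/\|\tilde{\boldsymbol z}\|^2\to\vartheta$. □

## 5 Lower bound for local linearizations

### 5.1 A mesh with a diagonal stiffness matrix

For $n\ge1$ and $0<\tau\le1$, introduce the points

$$\boldsymbol a_j:=(j,0),\qquad\boldsymbol p_j:=\Big(j-\frac12,\frac1{2\tau}\Big),\qquad\boldsymbol c_j:=\Big(j-\frac12,-\frac\tau2\Big),\qquad\boldsymbol d_j:=(j,-1).$$

The mesh $\mathcal T_{n,\tau}$ consists of:

- the tall triangles $K_j^+:=[\boldsymbol a_{j-1},\boldsymbol a_j,\boldsymbol p_j]$ and the flat triangles $K_j^-:=[\boldsymbol a_{j-1},\boldsymbol a_j,\boldsymbol c_j]$, for $-n<j\le n$;
- the filling triangles $[\boldsymbol a_j,\boldsymbol p_j,\boldsymbol p_{j+1}]$, $[\boldsymbol a_j,\boldsymbol c_j,\boldsymbol d_j]$, and $[\boldsymbol a_j,\boldsymbol c_{j+1},\boldsymbol d_j]$, for $|j|<n$.

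This is a conforming triangulation of a simply connected polygon with a straight top and a sawtooth bottom. It has $10n-3$ elements, and its shape-regularity constant is $O(1/\tau)$. The interior vertices are the $\boldsymbol a_j$ with $|j|<n$, and we denote their hat functions by $\psi_j$.

For $v\in V(\mathcal T_{n,\tau})$ with $v_j:=v(\boldsymbol a_j)$, we have

$$\begin{aligned}|K_j^+|&=\frac1{4\tau},&\nabla v|_{K_j^+}&=\big(v_j-v_{j-1},\,-\tau(v_{j-1}+v_j)\big),\\ |K_j^-|&=\frac\tau4,&\nabla v|_{K_j^-}&=\big(v_j-v_{j-1},\,\tau^{-1}(v_{j-1}+v_j)\big).\end{aligned} \tag{5.1}$$

The upper filling triangle at $\boldsymbol a_j$ has area $1/(4\tau)$, and $|\nabla v|=2\tau|v_j|$ on it. The two lower ones have area $1/4$, and $|\nabla v|\le\sqrt5|v_j|$ on them. By (5.1),

$$(\nabla\psi_{j-1},\nabla\psi_j)=\frac1{4\tau}(\tau^2-1)+\frac\tau4(\tau^{-2}-1)=0. \tag{5.2}$$

This is the classical cancellation in the cotangent formula for two triangles with a common circumcircle.

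In this section, $V:=V(\mathcal T_{n,\tau})$. The load $f$ is constant on $[\boldsymbol a_0,\boldsymbol p_0,\boldsymbol p_1]$ and zero elsewhere, so $(f,v)$ is a multiple of $v_0$.

**Lemma 5.1** (One link per solve)**.** *Every local linearization satisfies $u^k(\boldsymbol a_j)=0$ for $|j|\ge k$.*

*Proof.* We use induction on $k$. Let $k\le|j|<n$. All earlier iterates vanish at $\boldsymbol a_{j-1}$, $\boldsymbol a_j$, and $\boldsymbol a_{j+1}$, and hence on the support of $\psi_j$. On this support, $\mathbb A^k=c_k\mathbb I$ and $\boldsymbol b^k=\boldsymbol 0$. Testing (2.3) with $\psi_j$ and using (5.2), we get $c_ku^k(\boldsymbol a_j)\|\nabla\psi_j\|^2=(f,\psi_j)=0$. □

### 5.2 The optimal rate

**Theorem 5.2** (Lower bound for local linearizations)**.** *Let Assumption 2.1 hold, and let $T\ge1$ and $\eta>0$. There are a mesh $\mathcal T_{n,\tau}$ and a piecewise constant load such that, for $V=V(\mathcal T_{n,\tau})$, every local linearization satisfies*

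$$E_T\ge(1-\eta)\rho^TE_0,\qquad\delta_T\ge(1-\eta)\rho^{2T}. \tag{5.3}$$

*Proof.* Fix $n>T$, and take $t^*$ and $\gamma^*$ from Lemma 4.1 with $\beta_+=\beta_\infty$ and $\beta_-=\beta_0$. We apply Lemma 4.2 as $\tau\to0$. Let $\beta:=\beta_\infty$ on the flat triangles and $\beta:=\beta_0$ elsewhere. Define $\tilde u$ and the size of the load by

$$\tilde u(\boldsymbol a_j):=\tau^{1/2}t^*_{|j|},\qquad(f,v):=\tfrac12\gamma^*\tau^{-1/2}v_0.$$

For $v\in V$, write $v_j=\tau^{1/2}s_j$ and $s^\pm:=(s_{\pm j})_{0\le j\le n}$. Formula (5.1) and the bounds on the filling triangles give $\|\nabla v\|^2=(1+O(\tau))|s|^2$ and

$$(\beta\nabla\tilde u,\nabla v)=\tfrac14\big(B(t^*,s^+)+B(t^*,s^-)\big)+O(\tau)|s|=(f,v)+O(\tau)|s|.$$

Thus $\mu$ has a positive limit and assumption 1 holds.

On the flat triangles, $|\nabla\tilde u|\ge c\tau^{-1/2}$ with $c>0$, because $t^*_{j-1}+t_j^*\ne0$. Elsewhere, $|\nabla\tilde u|=O(\tau^{1/2})$. So $G_R$ is a null set for small $\tau$, which gives assumption 2.

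Let $\omega$ be the union of those $K_j^\pm$ for which $|j-1|\ge T$ and $|j|\ge T$. By (5.1) and (4.1), assumption 3 holds with $\vartheta=\vartheta_{T,n}$. By Lemma 5.1, the iterates $u^1,\dots,u^T$ vanish on $\omega$, and locality gives $\boldsymbol b^T=\boldsymbol 0$ there. This proves (4.2). We obtain (5.3) by choosing first $n$ large and then $\tau$ small. □

For the kink, a shape-regularity constant of order $\sqrt m$ already forces a number of solves of order $\sqrt m$.

**Proposition 5.3** (Explicit bound)**.** *Let $\phi$ be the kink (1.2), and let $1\le T\le n\le\sqrt m/6$. For $V=V(\mathcal T_{n,1/n})$, there is a load for which every local linearization satisfies $\delta_T\ge1-8T/n$.*

*Proof.* Let $\tau=1/n$ and $(f,v)=6n^2v_0$. The function with nodal values $\frac13(-1)^j(1-|j|/n)$ has a gradient of modulus at most $1$. Since $|\Omega|=n^2+\frac34n\le2n^2$, it shows that $\mathcal J(u)\le n^2-2n^2=-n^2$.

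Now let $v\in\mathcal U^T$, and let $y_j$ be the value of $|\nabla v|$ on $K_j^-$. Lemma 5.1 gives $v_T=0$, so that $|v_0|\le\sum_{j=1}^T|v_{j-1}+v_j|\le\tau\sum_{j=1}^Ty_j$. Consequently,

$$\mathcal J(v)\ge\frac\tau4\sum_{j=1}^T\big(\phi(y_j)-24n^2y_j\big)\ge-\frac T{4n}\phi^*(24n^2)\overset{(2.2)}{\ge}-8Tn.\qquad\square$$

## 6 Lower bound for black-box schemes

A black-box scheme may place different coefficients on elements that no iterate has reached. We therefore balance each link after seeing those coefficients.

### 6.1 Reduction to weighted least squares

Divide the unit square into $M=h^{-2}$ square cells $Q_i$ of side $h$, and cut each cell along both diagonals. This gives the criss-cross mesh, with $N=4M$ congruent triangles. Let $\chi_i:=\operatorname{dist}(\cdot,\partial Q_i)$ on $Q_i$, extended by zero. This is a finite element function with $|\nabla\chi_i|=1$ on $Q_i$. For $x\in\mathbb R^M$, put $v_x:=\sum_ix_i\chi_i$.

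Let $W\subseteq\mathbb R^M$ be a subspace and $F$ a linear form on $W$. Take $V:=\{v_x:x\in W\}$ and a cellwise constant $f$ with $(f,v_x)=h^2F(x)$. Then

$$h^{-2}\mathcal J(v_x)=\sum_i\phi(|x_i|)-F(x). \tag{6.1}$$

The linear solve (2.3) returns $u^k=v_{x^k}$, where $x^k\in W$ satisfies

$$\sum_ir_i^kx_i^ky_i=b^k\cdot y+F(y)\qquad\forall y\in W. \tag{6.2}$$

Here $r_i^k:=h^{-2}(\mathbb A^k\nabla\chi_i,\nabla\chi_i)>0$ and $b_i^k:=h^{-2}(\boldsymbol b^k,\nabla\chi_i)$.

### 6.2 Construction of the subspace

**Lemma 6.1** (A balanced pair)**.** *Let $P\ge2T$ be an integer and $r\in\mathbb R^{3P}$. Let at most $T$ further vectors of $\mathbb R^{3P}$ be given. There are unit vectors $e$ and $g$ with disjoint supports, orthogonal to these further vectors, such that*

$$|e|_\infty^2\ge1-\frac TP,\qquad|g|_\infty^2\le\frac2P, \tag{6.3}$$

*and $\sum_ir_ie_i^2=\sum_ir_ig_i^2$.*

*Proof.* Sort the indices by increasing $r_i$ and split them into consecutive sets $I^-,I^0,I^+$ of size $P$. Let $Z^-,Z^0,Z^+$ be the spaces of vectors supported on these sets that satisfy the orthogonality conditions. Each has dimension at least $P-T$.

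The orthogonal projector $\Pi$ onto $Z^0$ has trace at least $P-T$. Hence $\Pi_{ii}\ge1-T/P$ for some $i\in I^0$. Let $e$ be the normalized $i$-th column of $\Pi$. Then $e_i^2=\Pi_{ii}$.

An extreme point of the polytope $\{y\in Z^\pm:|y|_\infty\le1\}$ has at least $P-T$ entries of modulus one. Normalizing it gives a unit vector $g^\pm\in Z^\pm$ with $|g^\pm|_\infty^2\le1/(P-T)\le2/P$. By the ordering,

$$\sum_ir_i(g_i^-)^2\le\sum_ir_ie_i^2\le\sum_ir_i(g_i^+)^2.$$

So $g:=\sqrt\theta\,g^-+\sqrt{1-\theta}\,g^+$ has the required properties for a suitable $\theta\in[0,1]$. □

Given unit vectors $e_j,g_j\in\mathbb R^M$, $1\le j\le n$, with pairwise disjoint supports, and a number $\gamma\ne0$, define

$$X(t):=\sum_{j=1}^n\big[(t_{j-1}+t_j)g_j+(t_{j-1}-t_j)e_j\big],\qquad W:=X(\mathbb T_n),\qquad F(X(t)):=\gamma t_0. \tag{6.4}$$

The map $X$ is injective, so $F$ is well defined. We set $W_k:=\{X(t):t_j=0\text{ for }j\ge k\}$.

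**Proposition 6.2** (One link per solve)**.** *Let $1\le T\le n$, $P\ge2T$, $M\ge3Pn$, and $\gamma\ne0$. For every black-box scheme, the vectors $e_j,g_j$ can be chosen to satisfy (6.3) in such a way that, on the problem (6.4),*

$$x^k\in W_k,\qquad b^k\cdot e_j=b^k\cdot g_j=0\qquad(1\le k\le T,\ k\le j\le n).$$

*Proof.* Reserve $n$ disjoint blocks of $3P$ indices, and run the scheme as follows. At step $k\le T$, it produces $r^k$ and $b^k$ from the answers given so far. Apply Lemma 6.1 in the $k$-th block to the restrictions of $r^k$ and $b^1,\dots,b^k$. This defines $e_k$ and $g_k$. The space $W_k$ and the restriction of $F$ to it involve only the first $k$ pairs. We answer with the solution $x^k\in W_k$ of (6.2) posed on $W_k$. After step $T$, choose the remaining pairs by Lemma 6.1, orthogonal to $b^1,\dots,b^T$.

It remains to check that these answers solve (6.2) on the final space $W$. We have $W=W_k\oplus W_k'$, where $W_k':=\{X(s):s_j=0\text{ for }j<k\}$. Write $x^k=X(t)$, and let $y=X(s)\in W_k'$. The supports of $x^k$ and $y$ can meet only in the $k$-th block. There, $x^k=t_{k-1}(g_k+e_k)$ and $y=s_k(g_k-e_k)$. Hence

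$$\sum_ir_i^kx_i^ky_i=t_{k-1}s_k\sum_ir_i^k\big((g_k)_i^2-(e_k)_i^2\big)=0.$$

Also $b^k\cdot y=0$, since $y$ involves only the pairs with $j\ge k$, and $F(y)=\gamma s_0=0$. Thus (6.2) holds on all of $W$. Since the scheme is deterministic, its run on the final problem coincides with the run just constructed. □

### 6.3 The optimal rate

**Theorem 6.3** (Lower bound for black-box schemes)**.** *Let Assumption 2.1 hold, and let $T\ge1$ and $\eta>0$. For every black-box scheme, there are a criss-cross mesh $\mathcal T$ of the unit square, a subspace $V\subset V(\mathcal T)$, and a piecewise constant load for which (5.3) holds.*

*Proof.* Fix $n>T$, and take $t^*$ and $\gamma^*$ from Lemma 4.1 with $\beta_+=\beta_0$ and $\beta_-=\beta_\infty$. Note that $\gamma^*\neq0$, since $B(t^*,t^*)>0$. For $P\ge2T$, apply Proposition 6.2 with $\gamma:=P^{1/4}\gamma^*$ on a mesh with $M\ge3Pn$. We use Lemma 4.2 as $P\to\infty$.

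Set $\tilde u:=P^{1/4}v_{X(t^*)}$. Let $\beta:=\beta_\infty$ on the cells that belong to the support of some $e_j$, and $\beta:=\beta_0$ elsewhere. Then $(\beta\nabla v_{X(t)},\nabla v_{X(s)})=h^2B(t,s)$, so assumption 1 holds with zero error.

By (6.3), $|\nabla\tilde u|=O(P^{-1/4})$ where $\beta=\beta_0$. On the cell carrying the largest entry of $e_j$, we have $|\nabla\tilde u|\ge cP^{1/4}$ with $c>0$. The other cells with $\beta=\beta_\infty$ contribute at most $(T/P)\mu^2$ to $\|\nabla\tilde u\|^2$. This proves assumption 2.

Let $\omega$ be the union of the cells in the blocks $j>T$. Assumption 3 holds with $\vartheta=\vartheta_{T,n}$. On $\omega$, the field $\tilde{\boldsymbol z}$ is a linear combination of the $\nabla v_{e_j}$ and $\nabla v_{g_j}$ with $j>T$. Proposition 6.2 therefore gives (4.2). We conclude by choosing first $n$ and then $P$ large. □

Proposition 3.1 and Theorems 5.2 and 6.3 together answer the question of §1.

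**Corollary 6.4** (Exact worst-case rate)**.** *Let Assumption 2.1 hold and let $T\ge1$. Then*

$$\inf_{\text{methods}}\ \sup_{\text{problems}}\frac{E_T}{E_0}=\left(\frac{\sqrt L-\sqrt\alpha}{\sqrt L+\sqrt\alpha}\right)^T$$

*in each of the following two settings:*

- *local linearizations, with $V=V(\mathcal T)$ and $\mathcal T$ any conforming triangulation;*
- *black-box schemes, with $V$ any subspace of $V(\mathcal T)$ and $\mathcal T$ any criss-cross mesh.*

*In both settings, the least $T$ for which a method can guarantee $\delta_T\le\delta$, where $0<\delta<1$, satisfies*

$$\frac{\ln(1/\delta)}{2\ln(1/\rho)}\le T\le\left\lceil\frac{\ln(4m/\delta)}{2\ln(1/\rho)}\right\rceil.$$

For large $m$, we have $2\ln(1/\rho)\sim4/\sqrt m$. At $m=10^4$, each further decimal digit of the energy thus costs about $58$ solves in the worst case.

## 7 Dependence on the number of elements

In Theorem 6.3, the mesh may be arbitrarily fine. We now fix it.

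### 7.1 Lower bound for the kink

In the setting of Proposition 6.2, let $v=v_{X(t)}\in\mathcal U^T$ and put $y_j:=|t_{j-1}-t_j|\,|e_j|_\infty$. Since $t_T=0$ and $|e_j|_\infty^2\ge1/2$, we have $|t_0|\le\sqrt2\sum_{j=1}^Ty_j$. For $\gamma>0$ and any nonnegative $\phi$, formula (6.1) yields

$$h^{-2}\mathcal J(v)\ge\sum_{j=1}^T\big(\phi(y_j)-\sqrt2\,\gamma y_j\big)\ge-T\phi^*(\sqrt2\,\gamma). \tag{7.1}$$

**Theorem 7.1** (Lower bound on a given mesh)**.** *Let $\phi$ be the kink (1.2), and let $\mathcal T$ be the criss-cross mesh with $M=N/4$ cells. Suppose that*

$$1\le T\le n:=\big\lfloor\tfrac13\min\{m^{1/2},M^{1/3}\}\big\rfloor.$$

*For every black-box scheme, there are a subspace $V\subset V(\mathcal T)$ and a load with $\delta_T\ge1-4T/n$.*

*Proof.* Apply Proposition 6.2 with $P:=8n^2$ and $\gamma:=5n^2$. This is possible because $3Pn=24n^3\le M$. For $t_j:=n-j$, all entries of $X(t)$ have modulus at most $1$ by (6.3). Therefore

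$$h^{-2}\mathcal J(u)\le\tfrac12|X(t)|^2-\gamma n\le\tfrac12n(4n^2+1)-5n^3\le-\tfrac52n^3.$$

On the other hand, (2.2) and $9n^2\le m$ give $\phi^*(\sqrt2\gamma)\le(5\sqrt2+25/9)n^2\le10n^2$. The claim follows from (7.1). □

### 7.2 A matching upper bound

The exponent $1/3$ cannot be raised. To show this, we adapt to the kink the reweighting rule of Ene and Vladu [7], which builds on the width reduction of [5].

**Theorem 7.2** (Upper bound on a given mesh)**.** *Let $\phi$ be the kink (1.2) with $m\ge2$, and let $\mathcal T$ consist of $N$ triangles of equal area. There is a black-box scheme that achieves $\delta_T\le1-1/440$ for every problem on $\mathcal T$, with*

$$T\le C\min\{m^{1/2},N^{1/3}\}(\log_2m)^2$$

*and an absolute constant $C$.*

*Proof.* The bound with $m^{1/2}$ follows from Proposition 3.1. We prove the bound with $N^{1/3}$. Identify $v\in V$ with the list $x=(x_i)_{i=1}^N$ of its elementwise gradients, and divide all integrals by the common area. The energy becomes $\sum_i\phi(|x_i|)-F(x)$ with a linear form $F$. Let $x^*$ be its minimizer and $-D<0$ its minimum.

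*Step 1: the scale.* One solve with $\mathbb A=\mathbb I$ and $\boldsymbol b=\boldsymbol 0$ gives the minimum $-D_1$ of $\frac12|x|^2-F(x)$. Since $s^2\le2\phi(s)\le ms^2$, we have $D_1/m\le D\le D_1$. We run the procedure below for each $\nu=2^{-l}D_1$, $1\le l\le\lceil\log_2m\rceil$, and analyze a run with $\nu\le D\le2\nu$.

*Step 2: weighted energies.* For $w\in[1,m]^N$, let

$$\mathcal E(w):=\min\Big\{\sum_iw_i|x_i|^2:\ x\in V,\ F(x)=\nu\Big\},\qquad S(w):=\sum_i(w_i-1).$$

The minimizer is obtained by rescaling the result of one solve with $\mathbb A=w_i\mathbb I$ on the $i$-th element and $\boldsymbol b=\boldsymbol 0$.

Since $s\phi'(s)\ge2\phi(s)$, we have $F(x^*)\ge2\sum_i\phi(|x_i^*|)$. Hence $\sum_i\phi(|x_i^*|)\le D\le F(x^*)$. The competitor $y:=\nu x^*/F(x^*)$ thus satisfies $\sum_i\phi(|y_i|)\le2\nu$. From $s^2\le2+2(s-1)_+^2$ we get $w_is^2\le4\phi(s)+2(w_i-1)$. It follows that

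$$\mathcal E(w)\le8\nu+2S(w). \tag{7.2}$$

*Step 3: the iteration.* Start from $w_i:=\min\{m,1+\nu/N\}$, so that $S\le\nu$ initially. Given $w$ and its minimizer $x$, set

$$w_i':=\min\big\{m,\ w_i\max\{1,|x_i|^2/4\}\big\}.$$

The weights never decrease, and every weight below $m$ is at least $\nu/N$. For any $x'\in V$ with $F(x')=\nu$, optimality gives $\sum_iw_ix_i\cdot x_i'=\mathcal E(w)$. Summing the inequalities $w_i'|x_i'|^2\ge2w_ix_i\cdot x_i'-w_i^2|x_i|^2/w_i'$, we obtain

$$\mathcal E(w')-\mathcal E(w)\ge\sum_iw_i|x_i|^2\Big(1-\frac{w_i}{w_i'}\Big)\ge4\big(S(w')-S(w)\big). \tag{7.3}$$

Thus $\mathcal E\ge4S-4\nu$ throughout the iteration. With (7.2), this gives $S\le6\nu$ and $\mathcal E\le20\nu$.

*Step 4: averaging.* Let $R:=\lceil N^{1/3}\rceil$ and $T_0:=\lceil3R\log_2m\rceil$, and perform $6R+T_0$ iterations. In at least $T_0$ of them, $S$ grows by at most $\nu/R$. Let $\bar x$ be the average of the minimizers over $T_0$ such iterations. Then $F(\bar x)=\nu$ and $|\bar x|^2\le20\nu$. We split $\bar x=x^{(1)}+x^{(2)}+x^{(3)}$ by sorting the entries of these minimizers into three classes.

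1. *Entries with $w_i'<m$.* Here $w_i(|x_i|^2/4-1)\le\nu/R$ and $w_i\ge\nu/N$, so $|x_i|\le3R$. If $|x_i|>3$, the weight more than doubles. This happens at most $\log_2m$ times for each $i$. Hence $|x_i^{(1)}|\le3+3R\log_2m/T_0\le4$.
2. *Entries with $w_i'=m$ and $w_i\ge m/2$.* In each iteration, they satisfy $m\sum|x_i|^2\le2\mathcal E\le40\nu$. By convexity, $m|x^{(2)}|^2\le40\nu$.
3. *Entries with $w_i'=m$ and $w_i<m/2$.* Such an entry forces $m/2\le\nu/R$, so that $w_i\ge\nu/N\ge m/(2R^2)$. By (7.3), the sum of $w_i|x_i|^2$ over these entries and over all iterations is at most $40\nu$. Each index occurs at most once in this class. Hence $m|x^{(3)}|^2\le80R^2\nu/T_0^2\le10\nu$.

It follows that $m\sum_i(|\bar x_i|-4)_+^2\le(\sqrt{40}+\sqrt{10})^2\nu=90\nu$. For $0<\theta\le1/4$, the energy of $\theta\bar x$ is therefore at most $55\theta^2\nu-\theta\nu$. For $\theta=1/110$, this equals $-\nu/220\le-D/440$. The total number of solves is $1+\lceil\log_2m\rceil(6R+T_0)$. □

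### 7.3 Power-law energies

Definition 2.3, the error $\delta_T$, Proposition 6.2, and (7.1) do not use Assumption 2.1. They therefore apply to the $p$-Laplacian.

**Theorem 7.3** (Lower bound for the $p$-Laplacian)**.** *Let $\phi(s)=s^p/p$ with $p>2$, and let $\mathcal T$ be the criss-cross mesh with $M$ cells. Suppose that $1\le T\le n$ and $3n\lceil(8n^2)^{p/(p-2)}\rceil\le M$. For every black-box scheme, there are a subspace $V\subset V(\mathcal T)$ and a load with $\delta_T\ge1-6T/n$. In particular, guaranteeing $\delta_T\le1/2$ requires $T\ge c_pM^{(p-2)/(3p-2)}$, where $c_p>0$ depends only on $p$.*

*Proof.* Apply Proposition 6.2 with $P:=\lceil(8n^2)^{p/(p-2)}\rceil$ and $\gamma:=1$. We have $\sum_i|(e_j)_i|^p\le1$, and (6.3) gives

$$\sum_i|(g_j)_i|^p\le(2/P)^{(p-2)/2}\le\tfrac12(2n)^{-p}.$$

For $t_j:=n-j$, it follows that $\sum_i|X(t)_i|^p\le3n/2$. Hence $h^{-2}\mathcal J(u)\le3n/(2p)-n\le-n/4$. With $p':=p/(p-1)\in(1,2)$, we have $\phi^*(\sqrt2)=2^{p'/2}/p'\le\sqrt2$. So (7.1) gives $1-\delta_T\le4\sqrt2\,T/n\le6T/n$. For large $M$, the largest admissible $n$ is of order $M^{(p-2)/(3p-2)}$, which gives the last claim. □

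**Remark 7.4** (Relation to $\ell^p$ regression)**.** By homogeneity, minimizing (6.1) with $\phi(s)=s^p/p$ is equivalent to minimizing the $\ell^p$ norm over $\{x\in W:F(x)=1\}$. A weighted least-squares problem on this affine space, also with one additional linear constraint, reduces to at most three solves (6.2). Adil, Kyng, Peng, and Sachdeva [1] solve $\ell^p$ regression to high accuracy with $O_p(M^{(p-2)/(3p-2)})$ weighted least-squares solves, up to logarithmic factors. Theorem 7.3 shows that this exponent cannot be lowered by a deterministic method that accesses the constraints only through such solves and returns a linear combination of their results.

## 8 Conclusion and future work

We have determined the best error reduction that $T$ linear solves can guarantee for a kink nonlinearity, uniformly in the discretization. It equals $\rho^T$ for local linearizations and for black-box schemes. In these two settings, no choice of regularization parameters improves on the Peaceman–Rachford splitting. The lower bounds hold for smooth functions satisfying Assumption 2.1 as well, so the obstruction is the contrast $L/\alpha$ rather than the lack of differentiability.

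These are worst-case results, and they are compatible with the good performance reported in [9]. The meshes of §5 become anisotropic as $m$ and $T$ grow, and the spaces of §6 are proper subspaces of a Lagrange space. The bounds do not cover initial guesses inherited from coarser meshes, or randomized black-box schemes. They also measure the error against the discrete solution, whereas [9] stops once the discretization error dominates.

For local linearizations, Proposition 5.3 shows that any bound independent of $m$ must depend on the mesh. It remains open whether adaptive regularization can beat the order $\sqrt m$ for full Lagrange spaces on uniformly shape-regular meshes.

## References

[1] Adil, D., Kyng, R., Peng, R., and Sachdeva, S. Iterative refinement for $\ell_p$-norm regression. In *Proceedings of SODA* (2019), 1405–1424.

[2] Arjevani, Y., and Shamir, O. Oracle complexity of second-order methods for finite-sum problems. In *Proceedings of ICML* (2017).

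[3] Bartels, S., and Kaltenbach, A. A prox-based semi-smooth Newton method for convex variational problems. arXiv:2606.25948, 2026.

[4] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., and Tian, K. Acceleration with a ball optimization oracle. In *Advances in Neural Information Processing Systems 33* (2020).

[5] Christiano, P., Kelner, J. A., Mądry, A., Spielman, D. A., and Teng, S.-H. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *Proceedings of STOC* (2011), 273–282.

[6] De Diego, G. G., Garcia, F., Stadler, G., and Wang, K. Transform before linearizing: robust Newton methods for singular $p$-Laplace and $p$-Stokes equations. arXiv:2609.12241, 2026.

[7] Ene, A., and Vladu, A. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In *Proceedings of ICML* (2019).

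[8] Eyre, D. J., and Milton, G. W. A fast numerical scheme for computing the response of composites using grid refinement. *European Physical Journal Applied Physics 6* (1999), 41–47.

[9] Févotte, F., Rappaport, A., and Vohralík, M. Adaptive regularization, discretization, and linearization for nonsmooth problems based on primal-dual gap estimators. Preprint version of September 19, 2023.

[10] Giselsson, P., and Boyd, S. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control 62* (2017), 532–544.

[11] Heid, P., and Wihler, T. P. Adaptive iterative linearization Galerkin methods for nonlinear problems. *Mathematics of Computation 89* (2020), 2707–2734.

[12] Lions, P.-L., and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis 16* (1979), 964–979.

[13] Loisel, S. Efficient algorithms for solving the $p$-Laplacian in polynomial time. *Numerische Mathematik 146* (2020), 369–400.

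[14] Nemirovsky, A. S., and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] Papadopoulos, I. P. A., and Hintermüller, M. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[17] Park, J., and Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of ICML* (2022).
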